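# Balanced truncation in disks and half-planes: a short proof of stability preservation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borghi, Breiten, and Gugercin extended balanced truncation by conformal maps to systems with poles in general domains. They showed that, for a controllable system and suitable Möbius maps onto a disk or a half-plane, the reduced poles stay in the domain if the Hankel singular values have a gap at the truncation order. We give a short, self-contained proof that covers disks and half-planes at once. It uses no balanced realization, no controllability or observability, and no earlier stability theorem. The main step is a descent: a reduced pole outside the domain would produce a positive minimum that can be decreased by the factor $\sigma_{r+1}/\sigma_r$. We also give brief derivations of their Lyapunov equations and, for minimal systems whose reduced poles avoid the boundary curve, of their $\mathcal H_2$ error bound.

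## 1 Introduction

Consider a linear time-invariant system

$$\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),\qquad x(0)=0,$$

with $A\in\mathbb C^{n\times n}$, $B\in\mathbb C^{n\times p}$, $C\in\mathbb C^{q\times n}$, and transfer function $G(z)=C(zI-A)^{-1}B$. Projection methods replace it by a model of order $r<n$,

$$A_r=W_r^*AV_r,\qquad B_r=W_r^*B,\qquad C_r=CV_r,\tag{1}$$

with transfer function $G_r(z)=C_r(zI-A_r)^{-1}B_r$. If the eigenvalues of $A$ lie in a domain $\mathbb A$, one would like those of $A_r$ to lie there too. This property is called stability preservation.

Balanced truncation (BT) [7, 8] computes $V_r$ and $W_r$ from two Gramians. Pernebo and Silverman [9] proved that it preserves stability in the left half-plane, given a gap in the Hankel singular values, and in the unit disk. Textbook accounts are in [1, 6, 12], and an extension to stochastic systems is in [2]. Building on [3], Borghi, Breiten, and Gugercin [4] defined Gramians for general domains through a conformal map. Their stability theorem [4, Theorem 3] concerns Möbius maps that are affine or have their pole in the right half-plane.

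The proof in [4] passes to a balanced realization and splits into two cases. Disks are handled by a polynomial description of the domain, a block equation, and a controllability test. Half-planes are reduced to the classical theorem. One could also reduce both cases to [9] by an affine change of variable, but the difficulty then remains in the classical half-plane proof. That proof first confines the reduced poles to the closed half-plane. It then passes a boundary eigenspace through both Lyapunov equations to show that it is invariant under the squared reduced Gramian. Finally, it extracts a Sylvester equation from the off-diagonal blocks and applies uniqueness for that equation.

Our contributions are the following.

1. We prove the stability theorem by one argument for all Möbius maps without a pole in the open left half-plane, assuming the gap $\sigma_r>\sigma_{r+1}$. The controllability hypothesis of [4] is not needed.
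2. We replace the invariant subspace and the Sylvester equation of the classical proof by the choice of one extremal vector and one inequality (Lemma 1).
3. We shorten the proofs of the two accompanying results, [4, Theorems 2 and 4]. For the error bound we assume minimality and that the reduced poles avoid the boundary curve.

Several ingredients are borrowed. The resolvent factorization in Section 3 and the expanded Lyapunov equation in Section 4 come from [4]. Testing a semidefinite Lyapunov expression on a kernel vector goes back to [9]. The use of square-root factors for nonminimal systems is from [11]. To our knowledge, the descent in Lemma 1 has not been used for this purpose before.

Section 2 collects the facts we need about Möbius maps and the singular value decomposition (SVD). Section 3 treats the Gramians and states the algorithm. Section 4 proves stability preservation and the error bound. Section 5 shows by two examples that the hypotheses of the stability theorem cannot be omitted.

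### 1.1 Notation

The open left and right half-planes are $\mathbb C_-$ and $\mathbb C_+$. A star denotes complex conjugation or the conjugate transpose. We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_{\mathsf F}$ for the Frobenius norm, and $\perp$ for Euclidean orthogonality. For Hermitian $S$, the relation $S\preceq0$ means that $S$ is negative semidefinite. In that case $x^*Sx=0$ implies $Sx=0$.

## 2 Preliminaries

### 2.1 Möbius transformations

Let

$$m(s)=\frac{\alpha s+\beta}{\gamma s+\delta},\qquad \Delta:=|\alpha\delta-\beta\gamma|>0,$$

and let $\mathbb A$ be the set of finite values of $m$ on $\mathbb C_-$. If $m$ has no pole in $\mathbb C_-$, then $\mathbb A$ is an open disk or half-plane.

Suppose that the eigenvalues of $A$ lie in $\mathbb A$. Since $\alpha-\gamma m(s)=(\alpha\delta-\beta\gamma)/(\gamma s+\delta)\ne0$, the matrix $E:=\alpha I-\gamma A$ is invertible. The matrix

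$$N:=m^{-1}(A)=E^{-1}(\delta A-\beta I)=(\delta A-\beta I)E^{-1}$$

has its eigenvalues in $\mathbb C_-$. We do not assume that $A$ is diagonalizable.

### 2.2 Balanced truncation

Let $X_c=UU^*$ and $X_o=LL^*$ be positive semidefinite, with $U,L\in\mathbb C^{n\times n}$. Take an SVD

$$U^*L=\begin{bmatrix}Z_r&Z_2\end{bmatrix}\begin{bmatrix}\Sigma_1&\\&\Sigma_2\end{bmatrix}\begin{bmatrix}Y_r^*\\Y_2^*\end{bmatrix}$$

with singular values $\sigma_1\ge\dots\ge\sigma_n\ge0$, where $\Sigma_1=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$ and $\sigma_r>0$. BT uses the bases

$$V_r=UZ_r\Sigma_1^{-1/2},\qquad W_r=LY_r\Sigma_1^{-1/2}.\tag{2}$$

Denote their ranges by $\mathcal V$ and $\mathcal W$, and define the seminorms $\|x\|_o=\|L^*x\|_2$ and $\|y\|_c=\|U^*y\|_2$.

The SVD gives $L^*V_r=Y_r\Sigma_1^{1/2}$. Hence $W_r^*V_r=I$ and $X_oV_r=W_r\Sigma_1$, so

$$X_o\text{ maps }\mathcal V\text{ bijectively onto }\mathcal W.\tag{3}$$

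The vector $L^*x$ lies in the range of $Y_r$ when $x\in\mathcal V$, and is orthogonal to that range when $x\perp\mathcal W$. Since $\|X_ox\|_c=\|(U^*L)L^*x\|_2$, we get

$$\begin{aligned}\|X_ox\|_c&\ge\sigma_r\|x\|_o>0&&\text{for }0\neq x\in\mathcal V,\\ \|X_ox\|_c&\le\sigma_{r+1}\|x\|_o&&\text{for }x\perp\mathcal W.\end{aligned}\tag{4}$$

Exchanging $U$ and $L$ exchanges $\mathcal V$ with $\mathcal W$ and the index $c$ with $o$. The exchanged versions of (3) and (4) therefore hold as well.

## 3 Balanced truncation with conformal maps

### 3.1 The Gramians

For a conformal map $\psi$, put $z=\psi(\mathrm i\omega)$ and $\mathrm d\mu=\frac1{2\pi}|\psi'(\mathrm i\omega)|\,\mathrm d\omega$, where $\omega\in\mathbb R$. The Gramians of [4] are the positive semidefinite matrices

$$\begin{aligned}X_c&=\int(zI-A)^{-1}BB^*(zI-A)^{-*}\,\mathrm d\mu,\\ X_o&=\int(zI-A)^{-*}C^*C(zI-A)^{-1}\,\mathrm d\mu.\end{aligned}\tag{5}$$

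### 3.2 Lyapunov equations

For Möbius maps, the algorithm of [4] computes (5) from Lyapunov equations. One calculation shows both that these equations hold and that they determine the Gramians.

**Theorem 1** ([4, Theorem 2]). *Let $\psi=m$, and let the eigenvalues of $A$ lie in $\mathbb A$. Then $X_c$ and $X_o$ are the unique solutions of*

$$\begin{aligned}NX_c+X_cN^*&=-Q_c,&Q_c&:=\Delta E^{-1}BB^*E^{-*},\\ N^*X_o+X_oN&=-Q_o,&Q_o&:=\Delta E^{-*}C^*CE^{-1}.\end{aligned}\tag{6}$$

*Proof.* Put $R=(\mathrm i\omega I-N)^{-1}$. The identities

$$(\gamma s+\delta)(m(s)I-A)=E(sI-N),\qquad |m'(s)|=\Delta/|\gamma s+\delta|^2$$

give $X_c=\frac1{2\pi}\int RQ_cR^*\,\mathrm d\omega$. Cauchy's formula on a large left half-disk shows that $\frac1{2\pi}\int_{-\tau}^{\tau}R\,\mathrm d\omega\to\frac12I$ as $\tau\to\infty$, the arc supplying the other half.

For any $P\in\mathbb C^{n\times n}$, set $Q=-(NP+PN^*)=R^{-1}P+PR^{-*}$. Then $RQR^*=PR^*+RP$, so $\frac1{2\pi}\int RQR^*\,\mathrm d\omega=P$. The integral is thus a left inverse, and hence the inverse, of the linear map $P\mapsto Q$ on $\mathbb C^{n\times n}$. This proves the claim for $X_c$. For $X_o$, replace $N$ by $N^*$ and $\omega$ by $-\omega$. ∎

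**Algorithm 1** (`conformalBT` [4]).

1. Compute $X_c$ and $X_o$ from (6) if $\psi$ is a Möbius map, and from (5) otherwise.
2. Factor $X_c=UU^*$ and $X_o=LL^*$, and compute an SVD of $U^*L$.
3. Form the bases (2) and return the model (1).

## 4 Stability preservation and $\mathcal H_2$ error bound

We begin with a lemma on invertibility. Its idea is easiest to see when $X_c=X_o=\Sigma$ is diagonal. A null vector $x$ of the leading block of $M$ has a residual $Mx$ supported in the discarded coordinates. Multiplication by $\Sigma$ turns $x$ into a vector of the same kind for $M^*$. It scales the vector by at least $\sigma_r$ and the residual by at most $\sigma_{r+1}$. So no relative residual can be the smallest one.

**Lemma 1** (Descent). *In the setting of Section 2.2, assume $\sigma_r>\sigma_{r+1}$. If $M\in\mathbb C^{n\times n}$ is invertible and*

$$MX_c+X_cM^*\preceq0,\qquad M^*X_o+X_oM\preceq0,$$

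*then $W_r^*MV_r$ is invertible.*

*Proof.* Suppose that it is singular. Then so is its adjoint, and both sets

$$\mathcal K=\{x\in\mathcal V\setminus\{0\}:Mx\perp\mathcal W\},\qquad \mathcal K_*=\{y\in\mathcal W\setminus\{0\}:M^*y\perp\mathcal V\}$$

are nonempty. Let $\rho$ be the least of all the quotients

$$\frac{\|Mx\|_o}{\|x\|_o}\quad(x\in\mathcal K),\qquad\qquad\frac{\|M^*y\|_c}{\|y\|_c}\quad(y\in\mathcal K_*).$$

It exists because the quotients are continuous on the unit spheres of two subspaces. The hypotheses are symmetric under $(M,U,L)\leftrightarrow(M^*,L,U)$, so we may assume that $\rho$ is attained at some $x\in\mathcal K$.

Put $y=X_ox$, a nonzero vector of $\mathcal W$ by (3). We have $x^*(M^*X_o+X_oM)x=2\operatorname{Re}(y^*Mx)=0$, so semidefiniteness gives

$$M^*y=-X_oMx.\tag{7}$$

The right side is orthogonal to $\mathcal V$, because $X_o\mathcal V=\mathcal W$ and $Mx\perp\mathcal W$. Thus $y\in\mathcal K_*$. The left side is nonzero, so $\|Mx\|_o>0$ and $\rho>0$. Now (7) and (4) give the contradiction

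$$\rho\le\frac{\|M^*y\|_c}{\|y\|_c}=\frac{\|X_oMx\|_c}{\|X_ox\|_c}\le\frac{\sigma_{r+1}\|Mx\|_o}{\sigma_r\|x\|_o}=\frac{\sigma_{r+1}}{\sigma_r}\,\rho<\rho.\qquad∎$$

In [4, Theorem 3], $\Sigma_1$ is required to be positive definite and to share no diagonal entry with $\Sigma_2$. This is the condition $\sigma_r>\sigma_{r+1}$. The maps allowed there have no pole in $\mathbb C_-$, so the following statement contains that theorem.

**Theorem 2** (Stability preservation). *Let $m$ be a Möbius transformation with no pole in $\mathbb C_-$, and let the eigenvalues of $A$ lie in $\mathbb A=m(\mathbb C_-)$. Apply Algorithm 1 with $\psi=m$ and an order $r$ such that $\sigma_r>\sigma_{r+1}$. Then all eigenvalues of $A_r$, and hence all poles of $G_r$, lie in $\mathbb A$.*

*Proof.* Fix $\lambda\notin\mathbb A$. Replacing $A$ by $A-\lambda I$ and $m$ by $m-\lambda$ leaves the Gramians (5) unchanged and replaces $A_r$ by $A_r-\lambda I$. We may therefore assume that $\lambda=0$. Then $A$ is invertible, and we must show that $A_r$ is invertible.

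Multiply the first equation of (6) by $E$ on the left and $E^*$ on the right, and the second by $E^*$ on the left and $E$ on the right. Expanding $E=\alpha I-\gamma A$ and $EN=NE=\delta A-\beta I$ gives

$$\begin{aligned}MX_c+X_cM^*&=-\kappa_1AX_cA^*-\kappa_2X_c-\Delta BB^*,\\ M^*X_o+X_oM&=-\kappa_1A^*X_oA-\kappa_2X_o-\Delta C^*C,\end{aligned}\tag{8}$$

where $M=\kappa_3A$ and

$$\kappa_1=-2\operatorname{Re}(\gamma^*\delta),\qquad\kappa_2=-2\operatorname{Re}(\alpha^*\beta),\qquad\kappa_3=\alpha^*\delta+\beta^*\gamma.$$

Either $\gamma=0$ or the pole $-\delta/\gamma$ of $m$ lies outside $\mathbb C_-$, so $\kappa_1\ge0$. Since $0\notin\mathbb A$, either $\alpha=0$ or the zero $-\beta/\alpha$ of $m$ lies outside $\mathbb C_-$, so $\kappa_2\ge0$. Both right sides of (8) are therefore negative semidefinite. Moreover, $|\kappa_3|^2=\kappa_1\kappa_2+\Delta^2>0$, so $M$ is invertible. By Lemma 1, so is $W_r^*MV_r=\kappa_3A_r$. ∎

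This completes the proof of the main result. The next two remarks concern variants of its hypotheses.

**Remark 1.** For a disk, $\sigma_r>0$ suffices, as in the discrete-time theorem of [9] and the disk case of the proof in [4]. Here $\kappa_1>0$, and testing the second equation of (8) on any $x\in\mathcal K$ gives $\|Ax\|_o=0$. This contradicts (7), which holds for every $x\in\mathcal K$ and does not use the gap.

**Remark 2.** Algorithm 1 retains the largest singular values. Lemma 1 and Theorem 2 remain true for any other selection with $\Sigma_1$ positive definite and sharing no diagonal entry with $\Sigma_2$. For this variant we use the classical polynomial argument, as in [2].

Let $T=X_cX_o$. Applying (7) and then its exchanged version shows that $Tx\in\mathcal K$ and $MTx=TMx$ for all $x\in\mathcal K$. Hence $Mf(T)x=f(T)Mx$ for the characteristic polynomial $f$ of $\Sigma_1^2$. The left side vanishes because $TV_r=V_r\Sigma_1^2$. Multiplying by $Y_2^*L^*$ gives $f(\Sigma_2^2)Y_2^*L^*Mx=0$, and $f(\Sigma_2^2)$ is invertible. Since also $Y_r^*L^*Mx=0$, we obtain $L^*Mx=0$, contradicting (7).

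We turn to the error bound, for any conformal map $\psi$ for which the integrals (5) converge. The $\mathcal H_2(\bar{\mathbb A}^{\mathsf c})$ norm of [3, 4] is given by $\|H\|^2=\int\|H(z)\|_{\mathsf F}^2\,\mathrm d\mu$. Assume that the system is minimal, and use balanced coordinates, in which

$$X_c=X_o=\begin{bmatrix}\Sigma_1&\\&\Sigma_2\end{bmatrix},\quad A=\begin{bmatrix}A_r&A_{12}\\A_{21}&A_{22}\end{bmatrix},\quad B=\begin{bmatrix}B_r\\B_2\end{bmatrix},\quad C=\begin{bmatrix}C_r&C_2\end{bmatrix}.$$

The argument follows [10] and [4], except that we subtract the transfer functions before taking norms.

**Theorem 3** (cf. [4, Theorem 4]). *In this setting, suppose that $A_r$ has no eigenvalue in the closure of $\psi(\mathrm i\mathbb R)$. Put $D(z)=C_r(zI-A_r)^{-1}A_{12}$. Then*

$$\|G-G_r\|^2\le\operatorname{trace}(C_2\Sigma_2C_2^*)+\varepsilon\operatorname{trace}\Sigma_2,$$

*where $\varepsilon=\sup_{z\in\psi(\mathrm i\mathbb R)}\|D(z)^*(D(z)+2C_2)\|_2<\infty$.*

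*Proof.* The function $D$ is bounded on $\psi(\mathrm i\mathbb R)$, so $\varepsilon$ is finite. Split $(zI-A)^{-1}B$ into block rows $F_1$ and $F_2$. From $(zI-A_r)F_1-A_{12}F_2=B_r$ we obtain $G-G_r=(C_2+D)F_2$. Hence

$$\begin{aligned}\|G-G_r\|_{\mathsf F}^2&=\|C_2F_2\|_{\mathsf F}^2+\operatorname{Re}\operatorname{trace}\big(F_2^*D^*(D+2C_2)F_2\big)\\&\le\|C_2F_2\|_{\mathsf F}^2+\varepsilon\|F_2\|_{\mathsf F}^2.\end{aligned}$$

Integrate and use $\int F_2F_2^*\,\mathrm d\mu=\Sigma_2$. ∎

The constant $\varepsilon$ is the one obtained in [4]. The condition on $A_r$ is not stated there. It ensures that $\varepsilon$ is finite, and it holds automatically under the hypotheses of Theorem 2.

## 5 Examples

Both examples are minimal systems with $n=2$ and $r=1$.

### 5.1 A half-plane without a gap

Take $m(s)=s$ and

$$A=\begin{bmatrix}0&1\\-1&-1\end{bmatrix},\qquad B=C^*=\begin{bmatrix}0\\\sqrt2\end{bmatrix}.$$

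The eigenvalues of $A$ lie in $\mathbb A=\mathbb C_-$, and $X_c=X_o=I$. Retaining the first coordinate gives $A_r=0\notin\mathbb A$. The gap condition in Theorem 2 therefore cannot be omitted.

### 5.2 A map with a pole in the left half-plane

Take $m(s)=(s-1)/(s+1)$, so that $\mathbb A=\{z:|z|>1\}$, and

$$A=\begin{bmatrix}0&2\\2&0\end{bmatrix},\qquad B=C^*=\begin{bmatrix}0\\\sqrt{15}\end{bmatrix}.$$

The eigenvalues $\pm2$ lie in $\mathbb A$. Equations (6) are equivalent to $AX_cA^*-X_c=BB^*$ and $A^*X_oA-X_o=C^*C$, whose solutions are $X_c=X_o=\operatorname{diag}(4,1)$. There is a gap, yet $A_r=0\notin\mathbb A$. The condition on the pole of $m$ therefore cannot be omitted either.

## 6 Conclusions

For a Möbius map onto a disk or a half-plane, and a gap at the truncation order, stability preservation follows in two steps. Moving a point outside the domain to the origin turns the Lyapunov equations into two semidefinite inequalities. A descent with ratio $\sigma_{r+1}/\sigma_r$ then shows that the shifted reduced matrix is invertible. The argument does not address stability for other conformal maps, such as the Joukowski map used in the experiments of [4].

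## References

[1] A. C. Antoulas, *Approximation of Large-Scale Dynamical Systems*, SIAM, 2005.

[2] P. Benner, T. Damm, and Y. R. Rodriguez Cruz, Dual pairs of generalized Lyapunov inequalities and balanced truncation of stochastic linear systems, arXiv:1504.02155, 2015.

[3] A. Borghi and T. Breiten, $\mathcal H_2$ optimal rational approximation on general domains, arXiv:2305.01511, 2023.

[4] A. Borghi, T. Breiten, and S. Gugercin, Balanced truncation with conformal maps, arXiv:2405.15656, 2024.

[5] A. J. Laub, M. T. Heath, C. C. Paige, and R. C. Ward, Computation of system balancing transformations and other applications of simultaneous diagonalization algorithms, *IEEE Trans. Automat. Control* 32 (1987), 115–122. (Source of the square-root construction in Section 2.2, together with [11].)

[6] M. Green and D. J. N. Limebeer, *Linear Robust Control*, Prentice Hall, 1995.

[7] B. C. Moore, Principal component analysis in linear systems: controllability, observability, and model reduction, *IEEE Trans. Automat. Control* 26 (1981), 17–32.

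[8] C. T. Mullis and R. A. Roberts, Synthesis of minimum roundoff noise fixed point digital filters, *IEEE Trans. Circuits Syst.* 23 (1976), 551–562.

[9] L. Pernebo and L. M. Silverman, Model reduction via balanced state space representations, *IEEE Trans. Automat. Control* 27 (1982), 382–387.

[10] D. C. Sorensen and A. C. Antoulas, On model reduction of structured systems, in *Dimension Reduction of Large-Scale Systems*, Springer, 2005, 117–130.

[11] M. S. Tombs and I. Postlethwaite, Truncated balanced realization of a stable non-minimal state-space system, *Internat. J. Control* 46 (1987), 1319–1330.

[12] K. Zhou, J. C. Doyle, and K. Glover, *Robust and Optimal Control*, Prentice Hall, 1996.
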